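\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{pilot}{Pilot Example}
\newtheorem{remark}{Remark}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P_0}
\newcommand{\G}{\mathbb G}
\newcommand{\E}{\mathbb E}
\newcommand{\slack}{\operatorname{sl}}

\begin{document}

\begin{center}
{\Large\bf A Finite-Sample Test of Non-Identifying Restrictions that Adapts to the Binding Inequalities}

\medskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Galichon and Henry (2009) test an incomplete model with a Kolmogorov--Smirnov statistic over rectangles, and derive its asymptotic size under regularity conditions. We construct a test that controls size at every sample size. Without those conditions, it is asymptotically equivalent to their infeasible test whenever one of their nontrivial inequalities binds. Rectangles can be replaced by countably many families of inequalities, each with finite VC dimension or a finite bracketing integral. One choice is consistent against every violation of the model. If the latent variable has compact range and bounded density in $\mathbb R^d$, this choice also attains the local power envelope whenever a single nontrivial inequality binds and its latent set has smoothness above $d-1$. For $d\ge3$, we give a model in which no valid test does so at lower smoothness.
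\end{abstract}

\noindent{\scriptsize JEL Classification: C12, C14, C15, C52}

\section*{Introduction}

Models with multiple equilibria or censored outcomes tie an observed variable $Y$ to a latent variable $U$ without determining the law of $Y$. Such a model specifies the law $\nu$ of $U$ and a relation $U\in\Gamma(Y)$. It can account for a law $P$ of $Y$ exactly when $P(A)\le\nu(\Gamma(A))$ for all measurable $A$. Many of these inequalities are typically slack, and a test that guards against all of them at once wastes power.

Galichon and Henry (2009), hereafter GH, take the largest sample violation over rectangles and their complements, and calibrate it on the inequalities that nearly bind. Their main theorem states that the null rejection probability tends to the nominal level $\alpha$. It requires $Y$ to be finite-valued or absolutely continuous, and nearly binding sets to be close to binding ones. The feasible version also requires a log-concave density and a Lipschitz condition on $\Gamma$. The theorem says nothing about a given sample size, and the test misses violations that do not appear on rectangles.

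Later work offers two kinds of procedure. Bootstrap tests with inequality selection discard slack inequalities, but control size only in the limit. Tests that control size in finite samples have not, to our knowledge, been shown to recover the limiting size and power of a test that knows which inequalities bind. We show that one test can have both properties.

The construction rests on an identity. Under the null hypothesis, the slack $\nu(\Gamma(A))-P(A)$ is the probability that the events $\{Y\in A\}$ and $\{U\in\Gamma(A)\}$ differ. The observed frequency is thus always bounded by a latent frequency whose law is known, and the two coincide when the inequality binds. We select inequalities on a vanishing fraction of the sample and simulate the latent frequencies of those selected. Selection errors cannot cause overrejection. The work lies in showing that they cost nothing in the limit, although the images $\Gamma(A)$ of a simple class of sets need not even obey a uniform law of large numbers.

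This strengthens the theorem of GH in three respects. First, the level is at most $\alpha$ for every sample size and every model. Second, the rejection probability tends to $\alpha$ whenever a nontrivial tested inequality binds, with no further condition on $P$ or on the model. Third, the same holds for much richer collections of inequalities than rectangles. We thereby obtain consistency against all alternatives and, when only one nontrivial inequality binds and it is among those tested, the best possible local power. Two impossibility results show that neither our smoothness threshold nor our condition on equilibrium selection can simply be dropped.

Section 1 sets out the model, the families of inequalities and the confidence region, and then discusses earlier work. Section 2 treats size, then consistency and local power, and finally the limits that apply to all tests. Proofs follow the conclusion.

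\section{Incomplete structures and their inequalities}

\subsection{The framework}

The variable $Y$ takes values in a Borel set $\cY\subseteq\mathbb R^{d_y}$, and $U$ in a closed set $\cU\subseteq\mathbb R^d$. The correspondence $\Gamma:\cY\rightrightarrows\cU$ is measurable, with nonempty closed values. The structure $(P,\Gamma,\nu)$ is \emph{internally consistent} if some law $\pi$ with marginals $P$ and $\nu$ gives probability one to $\{U\in\Gamma(Y)\}$. For given $(\Gamma,\nu)$, let $\cP$ be the convex set of such $P$.

Unless stated otherwise, $Y_1,\dots,Y_n$ are i.i.d.\ with law $P$ and empirical law $P_n$. We test $P\in\cP$ at level $\alpha\in(0,1/2)$. We write $Pf=\int f\,dP$, $\Phi$ for the standard normal distribution function, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

GH write $Y=(D,C)$, where we take $D$ to have finitely many values. Their class $\mathcal C$ consists of the sets $A_D\times(-\infty,c]$ and their complements, with $A_D$ any set of values of $D$. We make no assumption on the law of $C$. Two versions of their job assignment example will serve as illustrations.

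\begin{pilot}[one skill]\label{p1}
A job with characteristics $y\in\mathbb R^{d_y}$ can be filled by workers whose skill lies in a closed interval $\Gamma(y)\subseteq[0,1]$ of length at least $\lambda>0$. The endpoints need not be monotone or continuous in $y$.
\end{pilot}

\begin{pilot}[several skills]\label{p2}
Let $d\ge2$. A job $y\in\cY=[0,1]^d$ lists minimum requirements. Skills are uniform on $\cU=[0,1]^d\cup[1,2]^d$, and $\Gamma(y)=\{u\in\cU:u\ge y\}$, coordinate by coordinate. Internal consistency is then multivariate stochastic dominance of $P$ by $\nu$.
\end{pilot}

\subsection{Binding inequalities}

An \emph{inequality} is a pair $(A,B)$ with $A\subseteq\cY$ Borel, $B\subseteq\cU$ $\nu$-measurable and $\Gamma(A)\subseteq B$. Its \emph{slack} is $\slack(A,B)=\nu(B)-P(A)$. For closed $F\subseteq\cU$, put $A_F=\{y:\Gamma(y)\subseteq F\}$. By the theorem of Artstein (1983),
\begin{equation}\label{art}
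P\in\cP\iff P(A_F)\le\nu(F)\ \text{ for every closed }F.
\end{equation}
Every family of inequalities below is taken to contain $(\varnothing,\varnothing)$.

\begin{definition}
Let $P\in\cP$, and identify Borel sets that differ by a $P$-null set. A set $K$ is \emph{binding} if it has a version $A$ with $P(A)=\nu(\Gamma(A))$. It is \emph{proper} if $0<P(K)<1$. The \emph{contact class} of a family $\cR$ is
\[
\cK(\cR)=\Big\{K:\ \inf_{(A,B)\in\cR}\big[P(A\triangle K)+\slack(A,B)\big]=0\Big\}.
\]
\end{definition}

Contact sets are binding. To see this, take members with $P(A_k\triangle K)+\slack(A_k,B_k)\le2^{-k}$. Then $A=\liminf A_k$ is a version of $K$, $\Gamma(A)\subseteq\liminf B_k$, and Fatou's lemma gives $\nu(\Gamma(A))\le P(K)$.

Binding sets limit the local power of any test. For bounded $g$ with $Pg=0$, let $Q_{n,g}$ have density $1+g/\sqrt n$ with respect to $P$. Possibly randomized tests $\phi_n$ have \emph{asymptotic level} $\alpha$ if $\limsup_n\sup_{Q\in\cP}\E_Q\phi_n\le\alpha$.

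\begin{proposition}\label{envelope}
Let $P\in\cP$, and let $\mathcal T$ be the set of $f\in L^2(P)$ with $Pf=0$ and $P(f1_K)\le0$ for every binding $K$. Tests of asymptotic level $\alpha$ satisfy
\[
\limsup_n\E_{Q_{n,g}}\phi_n\le\Phi\big(\operatorname{dist}_{L^2(P)}(g,\mathcal T)-z_{1-\alpha}\big).
\]
If $K$ is the only proper binding set, the distance equals $(P(g1_K))_+/\sigma_K$, where $\sigma_K^2=P(K)(1-P(K))$.
\end{proposition}

The test accepts two kinds of family. One is simple on the observed side and the other on the latent side. Neither definition involves $P$.

\begin{definition}\label{types}
A family $\cR$ is of \emph{type V} if its sets $A$ form a Vapnik--Chervonenkis (VC) class, subject to the measurability convention in the appendix.

It is of \emph{type L} if, for each $\epsilon\in(0,1]$, there are $N(\epsilon)<\infty$ members $(A_k,B_k)$ and measurable sets $L_k\subseteq B_k$ with the following properties: $\nu(B_k\setminus L_k)\le\epsilon$; every $(A,B)\in\cR$ satisfies $A\subseteq A_k$ and $L_k\subseteq B\subseteq B_k$ for some $k$; and $\int_0^1\sqrt{\log N(t^2)}\,dt<\infty$.
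\end{definition}

Let $v(\Gamma)$ be the supremum of the $k$ for which there are $y_1,\dots,y_k$ such that no $\Gamma(y_i)$ is covered by the others. The appendix defines $s$-smooth closed subsets of $\cU$. They include the intersections with $\cU$ of compact domains with $C^s$ boundary. A binding set is called \emph{$s$-smooth} if it has a version $A_F$ with $F$ $s$-smooth and $P(A_F)=\nu(F)$.

\begin{proposition}\label{families}\leavevmode
\begin{enumerate}
\item[(a)] The GH family $\{(A,\Gamma(A)):A\in\mathcal C\}$ is of type V.
\item[(b)] If $v(\Gamma)<\infty$, the family $\cR_\Gamma=\{(A_F,F):F\text{ closed}\}$ is of type V. For every $P\in\cP$, its contact class consists of all binding sets.
\item[(c)] If $d\ge2$, $\cU$ is compact and $\nu$ has a bounded density, there are countably many families of type L whose contact classes, for every $P\in\cP$, cover all binding sets that are $s$-smooth for some $s>d-1$.
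\item[(d)] There are countably many finite families such that every $P\notin\cP$ violates a member of one of them.
\end{enumerate}
\end{proposition}

The \emph{full collection} is a fixed enumeration of the families in (a) and (d), together with those in (b) and (c) when their hypotheses hold.

\medskip\noindent{\bf Pilot example \ref{p1} continued.}
Among three intervals with a common point, one is covered by the other two. Intervals none of which is covered by the rest therefore have total length at most $2$. Hence $v(\Gamma)\le2/\lambda$, and (b) applies whatever the dimension of $Y$.

\subsection{Confidence regions for the parameters}

Fix a finite or infinite sequence $\cR_1,\cR_2,\dots$ of families, each of type V or L. Table 1 defines a statistic $S$ and a critical value $c_n^\alpha$. For a parametric model $(\Gamma_\theta,\nu_\theta)$, apply it at each $\theta$ and set
\[
\Theta_n^\alpha=\{\theta:S(\theta)\le c_n^\alpha(\theta)\}.
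\]
By Theorem \ref{size} below, this region covers each point of the identified set with probability at least $1-\alpha$, for every $n$. Under the tuning condition given there, coverage tends to exactly $1-\alpha$ at each point with a proper contact set.

\begin{table}[ht]
\caption{\bf The procedure}
\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}\small
\begin{enumerate}
\item Choose $1\le m<n$ and $h\ge0$. Let $P_m$ be the empirical law of the \emph{screening sample} $Y_1,\dots,Y_m$, and $P'$ that of the other $n'=n-m$ observations.
\item For $j\le n$, form a finite subfamily $\cR_{j,n}$ containing $(\varnothing,\varnothing)$. For type V, group the members by the set of screening observations in $A$, and take from each group one member whose $\nu(B)$ is within $1/n$ of the group's infimum. For type L, take the members $(A_k,B_k)$ of Definition \ref{types} with $\epsilon=1/n$.
\item Retain $\hat\cR_j=\{(A,B)\in\cR_{j,n}:P_m(A)\ge\nu(B)-h\}$.
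\item Let $\nu^*$ be the empirical law of $n'$ independent draws from $\nu$, and put
\[
S_j=\sqrt{n'}\max_{\hat\cR_j}[P'(A)-\nu(B)],\qquad S_j^*=\sqrt{n'}\max_{\hat\cR_j}[\nu^*(B)-\nu(B)].
\]
\item With $\E^*$ the expectation over these draws, put
\[
\hat w_j=\frac{2^{-j}}{1+\E^*S_j^*},\qquad S=\max_{j\le n}\hat w_jS_j,\qquad S^*=\max_{j\le n}\hat w_jS_j^*.
\]
\item Reject if $S>c_n^\alpha$, the $1-\alpha$ quantile of $S^*$ given the screening sample.
\end{enumerate}
\end{minipage}}
\end{center}
\end{table}

\subsection{Relation to the literature}

Selection of nearly binding inequalities is developed by Andrews and Soares (2010), Linton, Song and Whang (2010) and Andrews and Shi (2017), who obtain uniform asymptotic size control. Limit laws and pointwise exact resampling for supremum statistics follow from Fang and Santos (2019), C\'arcamo, Cuevas and Rodr\'iguez (2020) and Loh (2026). In particular, the limit law of the GH statistic without a separation condition is not new. Cox and Shi (2023) adapt to finitely many slack inequalities, with finite-sample validity under normality.

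The closest work is Li and Henry (2026). They simulate latent variables to calibrate a transport statistic, and obtain finite-sample validity under arbitrarily dependent equilibrium selection. Their size is attained at a least favorable process, and their power results concern consistency. We take from them the idea of latent simulation. Bounding observed events by latent ones goes back to Dempster (1967), and is used for inference by Epstein, Kaido and Seo (2016). Our sampling condition is stronger than that of Li and Henry, and Proposition \ref{selection} shows that some strengthening is necessary for our conclusions.

Bugni, Canay and Kim (2026) prove finite-sample validity and power bounds for permutation tests based on inequalities chosen in advance. For finite outcome spaces, Kaido and Zhang (2019) derive minimax tests between parameter values, and Kaido and Zhang (2025) give a split likelihood ratio test calibrated by Markov's inequality. Our contribution is to combine finite-sample validity with exact limiting size and the local power of the infeasible test, for infinitely many inequalities and arbitrary outcome laws.

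Several tools are borrowed. Data splitting for valid tests is due to Cox (1975), among others. For finite $\cY$, the cone in Proposition \ref{envelope} is the familiar tangent cone of a base polytope (Fujishige, 2005). The index $v(\Gamma)$ is the induced matching number, used by Belmonte and Vatshelle (2013) to count unions of neighborhoods. The value $d-1$ is the classical Donsker threshold for smooth sets (Dudley, 2014). Our proof that it constrains every test uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Juditsky and Nemirovski (2002).

\section{A finite-sample test of internal consistency}

\subsection{Size of the test}

If $P\in\cP$ and $\pi$ is a corresponding joint law, every inequality satisfies
\begin{equation}\label{key}
1_A(Y)\le1_B(U)\quad\pi\text{-a.s.},\qquad \E_\pi|1_B(U)-1_A(Y)|=\slack(A,B).
\end{equation}
The first relation makes the simulated critical value valid, whichever inequalities are retained. The second makes it accurate, provided that the retained inequalities have little slack and are not too numerous. Step 2 of Table 1 limits their number. Because it minimizes $\nu(B)$ within each group, it does so without any continuity of $\Gamma$. The only assumption concerns the tuning parameters.

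\begin{assumption}\label{tuning}
As $n\to\infty$, $m/n\to0$, $\sqrt n\log n/m\to0$, $h\sqrt m\to\infty$ and $h\log n\to0$.
\end{assumption}

For instance, $m=\lfloor n^{3/4}\rfloor$ and $h=m^{-1/4}$ will do. Write $\cK_j=\cK(\cR_j)$, and let $\G$ be the centered Gaussian process with covariance $P(K\cap K')-P(K)P(K')$.

\begin{theorem}\label{size}
Let $(\Gamma,\nu)$ be any structure as in Section 1.1, let each $\cR_j$ be of type V or L, and let $P\in\cP$.
\begin{enumerate}
\item[(i)] For all $n$, $m$ and $h$, $\Pr(S>c_n^\alpha)\le\alpha$. This also holds without i.i.d.\ outcomes, provided $U_i\in\Gamma(Y_i)$ for $i>m$, and $U_{m+1},\dots,U_n$ are i.i.d.\ with law $\nu$ and jointly independent of the screening sample.
\item[(ii)] If Assumption \ref{tuning} holds and some $\cK_j$ contains a proper set, then
\[
\lim_{n\to\infty}\Pr(S\le c_n^\alpha)=1-\alpha.
\]
\item[(iii)] Under the conditions of (ii), suppose that there is a single family $\cR_1$, of type V. Then
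\[
T_n:=\sqrt n\sup_{(A,B)\in\cR_1}[P_n(A)-\nu(B)]\rightsquigarrow\sup_{K\in\cK_1}\G(K).
\]
If $q^\alpha$ is the $1-\alpha$ quantile of this limit, the tests $1\{S>c_n^\alpha\}$ and $1\{T_n>q^\alpha\}$ agree with probability tending to one, under $P$ and under each sequence $Q_{n,g}$.
\end{enumerate}
\end{theorem}

With the GH family, $T_n$ is their statistic. Our test therefore has the property asserted in their Theorems 1 and 2, without their Assumptions 1, 3 and 4 and without a density. If $v(\Gamma)<\infty$ and $\cR_1=\cR_\Gamma$, then $T_n$ equals $\sqrt n\sup_A[P_n(A)-\nu(\Gamma(A))]$ over \emph{all} Borel sets, as one sees by replacing $A$ with the observations it contains.

\begin{remark}
A proper contact set is needed in GH as well, where it is implicit in the continuity of the limit law. If $\cY$ is finite and no proper set binds, then $T_n=0$ with probability tending to one, and their acceptance probability tends to $1$.
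\end{remark}

\begin{remark}
Part (i) survives a finite simulation. Compute the weights from a separate set of draws, generate $R$ copies $S^*_{(r)}$ of $S^*$, and reject if $1+\#\{r:S^*_{(r)}\ge S\}\le\alpha(R+1)$. The proof is the same, with exchangeability in place of the quantile. With a single family the weight is irrelevant. The size of $\cR_{j,n}$ is polynomial in $m$ for type V, but exponential in a power of $n$ for the families of Proposition \ref{families}(c).
\end{remark}

\subsection{Consistency and local power of the test}

\begin{theorem}\label{consistency}
Under Assumption \ref{tuning}, the rejection probability tends to one for every $P$ that violates a member of some $\cR_j$. With the full collection, it tends to one for every $P\notin\cP$.
\end{theorem}

For $P\in\cP$ and bounded $g$ with $Pg=0$, put
\[
w_j=\frac{2^{-j}}{1+\E\sup_{\cK_j}\G},\qquad Z(g)=\sup_j\,w_j\sup_{K\in\cK_j}\big[\G(K)+P(g1_K)\big],
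\]
and let $c^\alpha$ be the $1-\alpha$ quantile of $Z(0)$.

\begin{theorem}\label{power}
Under the conditions of Theorem \ref{size}(ii), the rejection probability under $Q_{n,g}$ tends to $\Pr(Z(g)>c^\alpha)$. In particular:
\begin{enumerate}
\item[(i)] If $P(g1_K)>0$ for some $K\in\bigcup_j\cK_j$, the limit in the direction $\tau g$ tends to one as $\tau\to\infty$.
\item[(ii)] If $K\in\bigcup_j\cK_j$ is the only proper binding set, the limit is
\[
\Phi\big(P(g1_K)/\sigma_K-z_{1-\alpha}\big).
\]
For every $g$ with $P(g1_K)>0$, no test of asymptotic level $\alpha$ has greater limiting power.
\end{enumerate}
\end{theorem}

In case (ii), the test performs in the limit like the binomial test of a researcher who has been told $K$, although it searches over all the families. If $v(\Gamma)<\infty$, then (i) applies, with the full collection, to every direction in which any valid test has limiting power above $\alpha$. This follows from Propositions \ref{envelope} and \ref{families}(b).

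\medskip\noindent{\bf Pilot example \ref{p2} continued.}
Let $K=\{y\in[0,1]^d:\sum_iy_i\ge d/2\}$. Let $P$ spread mass $1/2$ uniformly on $K$ and put mass $1/4$ on each of $\mathbf0=(0,\dots,0)$ and $\mathbf1=(1,\dots,1)$. By the first step in the proof of Theorem \ref{lower}, $P\in\cP$ and $K$ is its only proper binding set. Moreover, a nonempty $A\not\ni\mathbf0$ has slack at least $\nu(A\triangle K)$, which is bounded away from zero on $\mathcal C$. Moving a small \emph{fixed} mass from $\mathbf0$ to $\mathbf1$ thus refutes the model but violates no GH inequality. With the full collection, moving a mass $\tau/\sqrt n$ is detected with the best possible limiting power.

\subsection{Limits on the power of any test}

In Pilot Example \ref{p2}, Theorem \ref{power}(ii) covers every $P\in\cP$ whose only proper binding set has smoothness above $d-1$. Below this value, no test can guarantee any power at the parametric rate. Write $\delta_y$ for the unit mass at $y$.

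\begin{theorem}\label{lower}
Consider Pilot Example \ref{p2} with $d\ge3$. Let $1\le s<d-1$, $\kappa>s/(s+d-1)$ and $0<\tau_n=O(n^{-\kappa})$. For all tests $\phi_n$ of asymptotic level $\alpha$, there is $P\in\cP$ with the following properties. It has atoms at $\mathbf0$ and $\mathbf1$. It has exactly one proper binding set, and that set is $s$-smooth. The law $Q_n=P+\tau_n(\delta_{\mathbf1}-\delta_{\mathbf0})$ violates the corresponding inequality by $\tau_n$, and yet
\[
\liminf_n\E_{Q_n}\phi_n\le\alpha.
\]
\end{theorem}

Since $s/(s+d-1)<1/2$, these violations may be larger than $n^{-1/2}$ by a power of $n$. The law $P$ does not vary with $n$, so the theorem rules out even a pointwise result like Theorem \ref{power}.

Theorem \ref{size}(i) lets outcomes after the $m$th be selected in any way. It does not let the screening outcomes anticipate later latent values. A restriction of this kind is unavoidable.

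\begin{proposition}\label{selection}
There are a structure, a family of type V, laws $P^k\in\cP$ and bounded directions $g_k$, $k\ge1$, with the following properties. For all $k$ and $\tau>0$, under Assumption \ref{tuning}, our test has limiting power $\Phi(\tau-z_{1-\alpha})$ against the local alternative to $P^k$ in the direction $\tau g_k$. Suppose instead that $\E\phi_n\le\alpha$ whenever $U_1,\dots,U_n$ are i.i.d.\ with law $\nu$ and $U_i\in\Gamma(Y_i)$ for all $i$. Then the power $\beta_{n,k}(\tau)$ of $\phi_n$ against the same alternatives satisfies $\inf_k\liminf_n\beta_{n,k}(\tau)\le\alpha$ for every $\tau>0$.
\end{proposition}

\section*{Conclusion}

A known latent law allows inequalities to be selected at no cost in finite-sample validity. The resulting test retains the limiting size of the GH test at laws with a proper contact set, and needs none of their regularity conditions. It extends to collections that detect every violation, and it is locally optimal when the only proper binding set is a contact set. The level guarantee is uniform, whereas the limits of size and power are pointwise in $P$. We have not settled the boundary case $s=d-1$, nor studied the loss of power from splitting a small sample.

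\section*{Appendix}

\subsection*{Additional definitions and cited results}

Measurability of $\Gamma$ means that $\{y:\Gamma(y)\cap O\neq\varnothing\}$ is Borel for open $O$. Its graph and the sets $A_F$ are then Borel, and images of Borel sets are analytic, hence universally measurable. For type V, we require that the class of sets $A$ be image admissible Suslin (Dudley, 2014) and that the choices in step 2 of Table 1 be universally measurable. The first condition holds if the sets are indexed by a standard Borel space with jointly Borel membership. Expectations of nonmeasurable suprema are outer expectations.

For $s\ge1$, the $C^s$ norm is the largest of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the H\"older constants, with exponent $s-\lceil s\rceil+1$, of those of top order. A set is \emph{$s$-smooth} if it is a finite union of sets
\begin{equation}\label{smooth}
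\{u\in\cU\cap W:\ \langle u,e\rangle\ge f(u-\langle u,e\rangle e)\}.
\end{equation}
Here $W$ is a closed box with rational corners, $e$ is a unit vector proportional to an integer vector, and $f$ has finite $C^s$ norm on $e^\perp$.

We use four known results, in which $\G_n$ denotes an empirical process.

\begin{enumerate}
\item[(F1)] For laws $P,\mu$ and a Borel set $E$, the supremum of $\gamma(E)$ over couplings $\gamma$ equals the infimum of $P(N_1)+\mu(N_2)$ over Borel sets with $E\subseteq(N_1\times\cU)\cup(\cY\times N_2)$ (Kellerer, 1984).
\item[(F2)] Let $\mathcal F$ be a class of indicators that is suitably measurable and VC, or has a finite $L^2$ bracketing integral. Then $\mathcal F$ is totally bounded in $L^1$, the Brownian bridge has a uniformly continuous version on it, $\sup_n\E\sup_{\mathcal F}|\G_nf|<\infty$, and
\[
\omega(\eta):=\limsup_n\E\sup_{\|f-f'\|_1\le\eta}|\G_n(f-f')|\to0\quad\text{as }\eta\to0
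\]
(van der Vaart and Wellner, 1996, Sections 2.3, 2.5 and 2.6).
\item[(F3)] A class of VC dimension $v$ picks out at most $(m+1)^v$ subsets of $m$ points, and differences of its members form a VC class. In a VC class, the supremum of the probabilities of the members that contain none of $m$ i.i.d.\ points has expectation $O(\log m/m)$ (Blumer et al., 1989).
\item[(F4)] For $R$ indicators with means at most $\Delta$, $\E\max\G_nf\le\sqrt{2\Delta\log R}+\log R/(3\sqrt n)$ (Boucheron, Lugosi and Massart, 2013, Chapter 2).
\end{enumerate}

\subsection*{Proofs of the results}

\begin{proof}[Proof of Proposition \ref{envelope}]
Consider the convex cone of bounded functions
\[
\mathcal T_0=\{t(dQ/dP-1):t\ge0,\ Q\in\cP,\ Q\le2P\}.
\]
For $g'\in\mathcal T_0$, convexity gives $Q_{n,g'}\in\cP$ for large $n$. The Neyman--Pearson lemma and local asymptotic normality then bound the limiting power by $\Phi(\|g-g'\|_2-z_{1-\alpha})$. It suffices to prove that $\mathcal T$ lies in the closure of $\mathcal T_0$.

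If $g_0\in\mathcal T$ lies outside that closure, there is a Borel $f\in L^2(P)$ with $P(fg_0)>0$ and
\begin{equation}\label{polar}
Qf\le Pf\quad\text{for all }Q\in\cP\text{ with }Q\le2P.
\end{equation}
We show that each set $A=\{f>a\}$ is binding. Since $Pg_0=0$, this yields the contradiction $P(fg_0)=\int_{\mathbb R}P(g_01_{\{f>a\}})\,da\le0$.

We may suppose $P(A)<1$. Let $\mu=\pi(Y\notin A,U\in\cdot)$ and $E=\{(y,u):y\in A,\ u\in\Gamma(y)\}$. Suppose that some coupling of $P$ and $\mu/P(A^c)$ charges $E$. Restricting it to $E$ and multiplying by $P(A^c)$ gives a nonzero measure $\gamma$ with marginals $\gamma_Y\le P$ and $\gamma_U\le\mu$. Put
\[
\rho(dy,du)=1_{A^c}(y)\frac{d\gamma_U}{d\mu}(u)\,\pi(dy,du).
\]
Then $\rho\le\pi$ and $\rho_U=\gamma_U$. So $\pi-\rho+\gamma$ is a law on the graph of $\Gamma$, with second marginal $\nu$ and first marginal $Q\le2P$. But $Qf-Pf=\gamma_Y(f-a)-\rho_Y(f-a)>0$, contrary to \eqref{polar}.

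Thus no coupling charges $E$. Take covers in (F1) with summable costs and pass to their upper limits. This gives a cover with $P(N_1)=\mu(N_2)=0$. Then $\Gamma(A\setminus N_1)\subseteq N_2$ and $\nu(N_2)=\pi(Y\in A,U\in N_2)\le P(A)$, so $A$ is binding.

The last assertion is the formula for the distance to a half-space with normal $1_K-P(K)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{families}]
(a) The class $\mathcal C$ is VC. Any member can be shrunk, without changing the screening observations it contains, until each corner coordinate is rational or is a coordinate of a screening observation. Shrinking does not increase $\nu(\Gamma(A))$. Representatives can therefore be chosen measurably from a countable list.

(b) The sets $A_F$ shatter $y_1,\dots,y_k$ exactly when no $\Gamma(y_i)$ is covered by the others. For necessity, pick out all points but $y_i$. For sufficiency, use $F=\bigcup_{i\in I}\Gamma(y_i)$. So the VC dimension is $v(\Gamma)$. Membership is jointly Borel for the Effros structure on closed sets, and finite unions of the $\Gamma(Y_i)$ are minimal representatives.

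Let $P(A)=\nu(\Gamma(A))$ and let $(u_k)$ be dense in $\cU$. By Lusin's theorem, there is a compact $C\subseteq A$ with $P(A\setminus C)\le\epsilon$ on which all the functions $y\mapsto\operatorname{dist}(u_k,\Gamma(y))$ are continuous. The graph of $\Gamma$ over $C$ is then closed, and so is $F=\Gamma(C)$. Since $C\subseteq A_F$,
\[
P(A)-\epsilon\le P(C)\le P(A_F)\le\nu(F)\le P(A).
\]
Hence $\slack(A_F,F)\le\epsilon$ and $P(A\triangle A_F)\le2\epsilon$.

(c) Fix a finite list of pairs $(W,e)$, a rational $s>d-1$ and an integer $L$. Let each $f$ in \eqref{smooth} be a constant plus a function of $C^s$ norm at most $L$, and take the pairs $(A_F,F)$ for the resulting unions $F$. There are countably many such families, and they contain all the required sets.

Since $\cU$ is bounded, only a bounded range of constants matters. On a ball containing the projection of $\cU$, the functions then have a uniform $\epsilon$-net of log-cardinality $O(\epsilon^{-(d-1)/s})$, which can be taken inside the class (van der Vaart and Wellner, 1996, Theorem 2.7.1). Shifting the net down and up by $\epsilon$ gives brackets for $F$ of $\nu$-measure $O(\epsilon)$, with upper ends in the family. Also $A_F$ increases with $F$. Finally, $\int_0^1t^{-(d-1)/s}dt<\infty$.

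(d) Let $F_j$ range over the complements in $\cU$ of finite unions of rational open balls, and take the families $\{(\varnothing,\varnothing),(A_{F_j},F_j)\}$. Every closed $F$ is a decreasing limit of such sets. If $F$ violates \eqref{art}, so does some $F_j\supseteq F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{size}]
(i) In the i.i.d.\ case, realize the data as the first coordinates of independent pairs $(Y_i,U_i)$ with law $\pi$. Let $\bar S_j$ and $\bar S$ be $S_j^*$ and $S^*$ computed from $U_{m+1},\dots,U_n$. By \eqref{key}, $0\le S_j\le\bar S_j$, and so $S\le\bar S$. Given the screening sample, $\bar S$ has the law of $S^*$. Therefore $\Pr(S>c_n^\alpha)\le\Pr(\bar S>c_n^\alpha)\le\alpha$. Only the conditions stated in (i) were used.

(ii) Let $\G'$ be the empirical process of the pairs with $i>m$, and write $\G'(K)$ for its value at $1_K(y)$. Choose a sequence $K_{j,1}=\varnothing,K_{j,2},\dots$ that is dense in $\cK_j$ for $L^1(P)$, and put $M_{j,l}=\max_{i\le l}\G'(K_{j,i})\ge0$. Lemma \ref{main} below gives
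\begin{equation}\label{approx}
\lim_{l\to\infty}\limsup_n\E\big(|S_j-M_{j,l}|+|\bar S_j-M_{j,l}|\big)=0.
\end{equation}
The variable $M_{j,l}$ is independent of the screening sample, and is bounded in $L^2$ for fixed $l$. By the central limit theorem, its mean tends to $\E\max_{i\le l}\G(K_{j,i})$. These limits increase to $\E\sup_{\cK_j}\G$, which is finite by (F2). Conditioning in \eqref{approx} gives $\E^*S_j^*\to\E\sup_{\cK_j}\G$ in $L^1$, and hence $\hat w_j\to w_j$ in $L^1$.

Let $Z_{n,l}=\max_{j\le l}w_jM_{j,l}$. For $J\le l\le n$,
\[
|S-Z_{n,l}|\le\sum_{j\le J}\big(|S_j-M_{j,l}|+|\hat w_j-w_j|M_{j,l}\big)+\sum_{J<j\le n}\hat w_j\bar S_j+\sum_{J<j\le l}w_jM_{j,l},
\]
and likewise for $\bar S$. By the choice of weights, each of the last two sums has expectation at most $2^{-J}+o(1)$. Letting $n$, then $l$, then $J$ tend to infinity gives
\begin{equation}\label{approx2}
\lim_{l\to\infty}\limsup_n\E\big(|S-Z_{n,l}|+|\bar S-Z_{n,l}|\big)=0.
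\end{equation}
So $S\rightsquigarrow Z(0)$. Since $Z_{n,l}$ is independent of the screening sample, \eqref{approx2} also gives $\E^*\varphi(S^*)\to\E\varphi(Z(0))$ in $L^1$ for each bounded Lipschitz $\varphi$.

It remains to examine $\Psi(t)=\Pr(Z(0)\le t)$. It is log-concave, being a decreasing limit of functions that are log-concave by Pr\'ekopa's theorem. Each $\cK_j$ is compact, and $\E\sum_jw_j\sup_{\cK_j}|\G|\le2$. Thus $(w_j\G|_{\cK_j})_j$ is a centered Gaussian element of a separable Banach space, the $c_0$-sum of the spaces $C(\cK_j)$. Such an element charges every ball around zero, so $\Psi(t)>0$ for $t>0$. A proper contact set gives $\Psi(0)\le1/2$ and $\Psi(t)<1$ for all $t$. Hence $\log\Psi$ is finite, concave and negative on $(0,\infty)$, with limit $0$ at infinity. It follows that $\Psi$ is continuous and strictly increasing there. As $\alpha<1/2$, we obtain $c^\alpha>0$, $\Psi(c^\alpha)=1-\alpha$, and $c_n^\alpha\to c^\alpha$ in probability. This proves (ii).

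(iii) Write $T_n=\sup_{\cR_1}[\G_n(A)-\sqrt n\,\slack(A,B)]\ge0$. By (F2) and $m/n\to0$, $\sup_A|\G_n(A)-\G'(A)|\to0$ in probability. With probability tending to one, all members with slack above $n^{-1/4}$ contribute negative values. Step 3 of Lemma \ref{main} applies to the other members, and bounds $T_n$ above by $M_{1,l}$ up to an error that vanishes in probability as $n$ and then $l$ grow. The deterministic members $(A_n,B_n)$ of Step 2 give $T_n\ge M_{1,l}-o_P(1)$.

By \eqref{approx}, $T_n-S_1\to0$ in probability, and both converge in law to $\sup_{\cK_1}\G$. Our test rejects when $S_1>c_n^\alpha/\hat w_1$. This threshold tends in probability to $q^\alpha$, a continuity point of the limit law. So the tests agree asymptotically under $P$. Finally, the likelihood ratio of $Q_{n,g}^n$ to $P^n$ has second moment $(1+Pg^2/n)^n$. Hence every event $E$ satisfies
\begin{equation}\label{contig}
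Q_{n,g}^n(E)\le e^{Pg^2/2}\,P^n(E)^{1/2},
\end{equation}
which gives agreement under $Q_{n,g}$.
\end{proof}

\begin{lemma}\label{main}
Under Assumption \ref{tuning}, \eqref{approx} holds for every $P\in\cP$ and every family of type V or L.
\end{lemma}

\begin{proof}
We omit the index $j$ from $\cR_j$, $\cK_j$, $K_{j,i}$ and $M_{j,l}$. For $r=(A,B)$, put $f_r(y,u)=1_A(y)$ for type V and $f_r(y,u)=1_B(u)$ for type L. In both cases (F2) applies to $\mathcal F=\{f_r:r\in\cR\}$ under $\pi$. Identify $K\in\cK$ with the function $1_K(y)$. By \eqref{key}, $\cK$ is a closed subset of the $L^1(\pi)$ closure of $\mathcal F$, so it is compact. Since $S_j\le\bar S_j$, it suffices to bound $(M_l-S_j)_+$ and $(\bar S_j-M_l)_+$.

\emph{Step 1: representatives.} For any law $P$, in $\cP$ or not, and any deterministic sequence $(A_n,B_n)\in\cR$, there are $(A_n',B_n')\in\cR_{j,n}$, depending only on the screening sample, such that
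\begin{equation}\label{rep}
P_m(A_n')\ge P_m(A_n),\qquad\nu(B_n')\le\nu(B_n)+\frac1n,\qquad\E P(A_n\setminus A_n')=o(n^{-1/2}).
\end{equation}
For type L, take the upper bracket, so that $A_n\subseteq A_n'$. For type V, take the representative of the group of $A_n$. Then $A_n\setminus A_n'$ contains no screening observation, and (F3) gives the bound $O(\log m/m)=o(n^{-1/2})$.

\emph{Step 2: the lower bound.} Fix $K\in\cK$, and choose $(A_n,B_n)$ with $P(A_n\triangle K)+\slack(A_n,B_n)\le n^{-2}$. By \eqref{rep}, $\nu(B_n')\le P(K)+2/n$ and $P_m(A_n')\ge P(K)-O_P(m^{-1/2})$. Since $h\sqrt m\to\infty$, the representative is retained with probability tending to one. In that case
\[
S_j\ge\G'(K)-\sqrt{n'}\,P'(K\setminus A_n')-2/\sqrt n.
\]
The middle term has mean $o(1)$, by \eqref{rep} and the independence of the two subsamples. So $(\G'(K)-S_j)_+\to0$ in probability. It also converges in $L^1$, being dominated by $|\G'(K)|$, which is bounded in $L^2$. Hence $\E(M_l-S_j)_+\to0$ for each $l$.

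\emph{Step 3: retained members are close to $\cK$.} Fix $\eta\in(0,1)$. There is $\epsilon\in(0,\eta)$ such that every $r$ with slack at most $3\epsilon$ has $f_r$ within $\eta$ of $\cK$ in $L^1(\pi)$. Otherwise there would be a sequence with vanishing slack that stays $\eta$ away from $\cK$. It would have a Cauchy subsequence, whose limit lies in $\cK$ by \eqref{key}.

Let $E_n$ be the event that every retained $f_r$ is within $2\eta$ of $\cK$. We claim that $\Pr(E_n)\to1$. For type V, the largest retained slack $\Delta_n$ satisfies
\begin{equation}\label{delta}
\Delta_n\le h+\sup_A|P_m(A)-P(A)|,\qquad\E\Delta_n\le h+O(m^{-1/2}),
\end{equation}
which proves the claim. For type L, let $(A_k,B_k)$ be the upper $\epsilon$-bracket of a retained $(A,B)$. Then $\nu(B_k)\le\nu(B)+\epsilon\le P_m(A_k)+h+\epsilon$. There are finitely many $\epsilon$-brackets. So, with probability tending to one, all those arising in this way have slack at most $3\epsilon$. Since $\nu(B_k\setminus B)<\eta$, the claim follows.

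Take $l$ so large that $K_1,\dots,K_l$ is an $\eta$-net of $\cK$. Choose $f_i\in\mathcal F$ with $\|f_i-1_{K_i}\|_1\le\eta^2/l^2$, so that $\E\max_{i\le l}|\G'f_i-\G'(K_i)|\le\eta$. On $E_n$, each retained $f_r$ is within $4\eta$ of some $f_i$. The event $E_n$ is independent of $\G'$, so its complement contributes at most $\Pr(E_n^c)\,\E\sup_{\mathcal F}|\G'f|=o(1)$. Therefore
\begin{equation}\label{upper}
\limsup_n\E\Big(\max_{r\in\hat\cR_j}\G'f_r-M_l\Big)_+\le\omega(4\eta)+\eta.
\end{equation}
For type L the maximum is $\bar S_j$, and letting $\eta\to0$ completes the proof.

\emph{Step 4: latent images for type V.} Here
\[
\bar S_j\le\max_{r\in\hat\cR_j}\G'f_r+\max_{(A,B)\in\hat\cR_j}\G'\big(1_B(u)-1_A(y)\big).
\]
Condition on the screening sample. By \eqref{key}, the functions in the second maximum are almost surely indicators, with means at most $\Delta_n$. One of them is zero, and by (F3) the logarithm of their number is $O(\log n)$. By (F4), Jensen's inequality and \eqref{delta}, this nonnegative maximum has expectation
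\[
O\Big(\sqrt{(h+m^{-1/2})\log n}+n^{-1/2}\log n\Big)=o(1).
\]
Together with \eqref{upper}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{consistency}]
Let $(A,B)\in\cR_j$ satisfy $P(A)-\nu(B)=a>0$. By \eqref{rep}, its representative is retained with probability tending to one, and $S_j\ge\sqrt n\,(a-o_P(1))$. Whatever $P$ is, $\E^*S_j^*=O(\sqrt{\log n})$, by (F3) and (F4) for type V and by (F2) for type L. So $S\to\infty$ in probability. On the other hand $\E^*S^*\le1$, and Markov's inequality gives $c_n^\alpha\le1/\alpha$. The last assertion follows from Proposition \ref{families}(d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Keep $\G'$ centered at $P$. The variables $S$, $Z_{n,l}$ and $c_n^\alpha$ are functions of $Y_1,\dots,Y_n$. By \eqref{approx2} and \eqref{contig}, under $Q_{n,g}$ we have $c_n^\alpha\to c^\alpha$ in probability, and $\lim_l\limsup_n\Pr(|S-Z_{n,l}|>\epsilon)=0$ for each $\epsilon>0$. By the Lindeberg theorem, finitely many variables $\G'(K)$ converge jointly to $\G(K)+P(g1_K)$. Hence $S\rightsquigarrow Z(g)$. By \eqref{contig} and the portmanteau theorem,
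\[
\Pr(|Z(g)-c^\alpha|<\epsilon)\le e^{Pg^2/2}\Pr(|Z(0)-c^\alpha|\le\epsilon)^{1/2}.
\]
So $Z(g)$ has no atom at $c^\alpha$, and the limit formula follows.

For (i), use $Z(\tau g)\ge w_j[\G(K)+\tau P(g1_K)]$ for $K\in\cK_j$. For (ii), contact sets are binding and sets that are not proper contribute zero. Thus $Z(g)=w\,(\G(K)+P(g1_K))_+$, where $w=\max\{w_j:K\in\cK_j\}$, and $c^\alpha=w\sigma_Kz_{1-\alpha}$. The resulting power is the bound of Proposition \ref{envelope}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
\emph{Step 1: a family of laws.} Let $H=[1,2]^d$, and let $\nu_0$ be the restriction of $\nu$ to $[0,1]^d$. For Borel $\xi:[0,1]^d\to[0,2]$, put $p(\xi)=\frac12-\nu_0(\xi-1)_+$ and
\[
P_\xi^\tau=\xi\cdot\nu_0+(p(\xi)+\tau)\,\delta_{\mathbf1}+(1-\nu_0\xi-p(\xi)-\tau)\,\delta_{\mathbf0},
\]
whenever both atoms are positive. If $\tau\le0$, then $P_\xi^\tau\in\cP$. Indeed, match $\min(\xi,1)\cdot\nu_0$ with itself. Match $(\xi-1)_+\cdot\nu_0$ and the atom at $\mathbf1$, of total mass at most $1/2$, with part of $\nu|_H$. Match the atom at $\mathbf0$ with the rest.

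If $\mathbf0\in A$, then $\Gamma(A)=\cU$. Any other nonempty $A$ has $\Gamma(A)\supseteq A\cup H$, and so
\[
\nu(\Gamma(A))-P_\xi^0(A)\ge p(\xi)\,1\{\mathbf1\notin A\}+\int_{A\triangle\{\xi>1\}}|\xi-1|\,d\nu_0.
\]
If $\xi$ never equals $1$, it follows that $P_\xi^0$ has at most one proper binding set.

\emph{Step 2: bumps.} Put $q=d-1$ and $e=\mathbf1/\sqrt d$. Write $u=\mathbf1/2+x+te$, with $x\in e^\perp\cong\mathbb R^q$. Fix disjoint cubes $R_1,R_2,\dots$ in $\{|x|\le1/4\}$. Fix a nonzero $C^\infty$ function $\psi$ with compact support in $(0,1)^q$, such that $0\le\psi\le1/4$ and $|\nabla\psi|\le d^{-1/2}$. The \emph{bump} under a subcube $x_0+\ell[0,1]^q$ of some $R_k$ is
\[
\{(x,t):-\ell^s\psi((x-x_0)/\ell)\le t<0\}\subseteq[0,1]^d.
\]
Its $\nu$-measure is $b=\frac12\ell^{q+s}\int\psi$.

Start from $\xi_0=2\cdot1\{t\ge0\}$ and $n_0=1$. At stage $k$ we choose $n_k>n_{k-1}$, split $R_k$ into $J$ equal subcubes, and obtain $\xi_k$ from $\xi_{k-1}$ by giving it a constant value in $I=[0,\frac12]\cup[\frac32,2]$ on each of their bumps. Step 3 shows that this can be done with
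\begin{equation}\label{stage}
Jb\le\frac{2^{-k-3}}{n_{k-1}},\qquad\tau_{n_k}\le\frac1{16},\qquad\E_{P_{\xi_k}^{\tau_{n_k}}}\phi_{n_k}\le\alpha+\frac1k.
\end{equation}
The bumps then have total measure at most $1/8$. The atoms of $P_{\xi_k}^0$ equal $1/4$ minus the integrals over the bumps of $(\xi_k-1)_+$ and of $\min(\xi_k,1)$, so both are at least $1/8$.

\emph{Step 3: one stage.} Choose $\gamma$ with $1/(q+s)<\gamma<\kappa/s$, and an integer $r\ge1$ with $(r+1)(\gamma(q+s)-1)>\gamma q$. For a candidate sample size $n$, take $\ell\asymp n^{-\gamma}$. As $n\to\infty$ with $k$ fixed,
\[
nb\to0,\qquad Jb\to0,\qquad J(nb)^{r+1}\to0,\qquad\tau_n=o(Jb).
\]
The function $(z-1)_+$ is not a polynomial on $I$. By the Hahn--Banach and Riesz theorems, some signed measure on $I$ annihilates polynomials of degree at most $r$ but not this function. Normalizing its positive and negative parts gives laws $\lambda_1,\lambda_0$ with the same first $r$ moments and with $a:=\int(z-1)_+\,d(\lambda_1-\lambda_0)>0$.

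Under the first prior, draw the $J$ values independently from $\lambda_1$ and sample from $P_{\xi_k}^{\tau_n}$. Under the second, draw them from $\lambda_0$ and sample from $P_{\xi_k}^{\tau_n-Jba}$, which lies in $\cP$ for large $n$. The expected mass at $\mathbf1$ is the same under both priors. So is the expected mass at $\mathbf0$, because the first moments agree.

Let the sample size be Poisson with mean $2n$. The masses of the two atoms are at least $1/16$ for large $n$, and have variances at most $Jb^2$. Poisson laws with means $\mu,\mu'$ are within $|\sqrt\mu-\sqrt{\mu'}|$ in total variation. Replacing the two masses by their expectations therefore changes each mixture by $O(\sqrt{nJb^2})=o(1)$.

After this replacement, the mixtures differ only in the laws of the $J$ independent bump counts. These are mixed Poisson with mean $2nbz$, where $z$ has law $\lambda_1$ or $\lambda_0$. When the Poisson probabilities are expanded in powers of $z$, the terms of degree at most $r$ cancel. So the two laws of a count differ in total variation by at most $\sum_{i>r}(8nb)^i/i!$. The mixtures thus differ by $O(J(nb)^{r+1})=o(1)$.

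Apply $\phi_n$ to the first $n$ observations, which are available with probability tending to one. Its average power under the first prior is at most $\alpha+o(1)$. A large $n=n_k$ and some realization of the $J$ values therefore satisfy \eqref{stage}.

\emph{Step 4: the limit.} Let $\xi=\lim\xi_k$ and $P=P_\xi^0\in\cP$. By \eqref{stage}, $P$ is within $2^{-k-2}/n_k$ of $P_{\xi_k}^0$ in total variation. Hence $\E_{Q_{n_k}}\phi_{n_k}\le\alpha+1/k+2^{-k-2}$.

Let $f$ be minus the sum of the functions $\ell^s\psi((x-x_0)/\ell)$ over all bumps on which $\xi>1$. The terms have disjoint supports and $\ell\le1$. So the partial sums are $d^{-1/2}$-Lipschitz, have $C^s$ norm at most twice that of $\psi$, and converge uniformly. Their limit $f$ has the same two properties, and $F=\{u\in\cU:t\ge f(x)\}$ is $s$-smooth.

Every vector $u'\ge0$ satisfies $\langle u',e\rangle\ge|u'|/\sqrt d$, so $F$ is an upper set in $\cU$. Therefore $A_F=F\cap[0,1]^d=\{\xi>1\}$. This set contains $\mathbf1$ but not $\mathbf0$, and
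\[
P(A_F)=\tfrac12+\nu_0(\xi>1)=\nu(F).
\]
By Step 1 it is the only proper binding set, and $Q_n(A_F)=\nu(F)+\tau_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{selection}]
Let $\nu$ be uniform on $[0,1]$, and let $b_k(u)$ be the $k$th binary digit of $u$. Take $\cY=\{0,1,2,\dots\}$ and $\Gamma(0)=[0,1]$, and for $k\ge1$ let $\Gamma(k)$ be the closure of $\{b_k=1\}$. The pairs $(\{k\},\Gamma(k))$ form a family of type V. Put $P^k=(\delta_0+\delta_k)/2$ and $g_k=1_{\{k\}}-1_{\{0\}}$. The only proper binding set of $P^k$ is $\{k\}$, and Theorem \ref{power}(ii) gives the first assertion.

Let $Y_i^k=k\,b_k(U_i)$. The samples $Y^k=(Y_i^k)_{i\le n}$ are independent across $k$, each is i.i.d.\ with law $P^k$, and $U_i\in\Gamma(Y_i^k)$. Selecting the sample with the largest value of $\phi_n$ among $k\le r$ is allowed, so $\E\max_{k\le r}\phi_n(Y^k)\le\alpha$. For $a\in(\alpha,1)$, Markov's inequality gives
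\[
\prod_{k\le r}\Pr(\phi_n(Y^k)\le a)\ge1-\alpha/a.
\]
Thus some $k\le r$ satisfies $\Pr(\phi_n(Y^k)>a)\le\epsilon_r:=1-(1-\alpha/a)^{1/r}$ for infinitely many $n$. By \eqref{contig}, $\liminf_n\beta_{n,k}(\tau)\le a+e^{\tau^2/2}\sqrt{\epsilon_r}$ for this $k$. Let $r\to\infty$ and then $a\downarrow\alpha$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K. and X. Shi (2017). Inference based on many conditional moment inequalities. \emph{Journal of Econometrics} 196, 275--287.

Andrews, D. W. K. and G. Soares (2010). Inference for parameters defined by moment inequalities using generalized moment selection. \emph{Econometrica} 78, 119--157.

Artstein, Z. (1983). Distributions of random sets and random selections. \emph{Israel Journal of Mathematics} 46, 313--324.

Belmonte, R. and M. Vatshelle (2013). Graph classes with structured neighborhoods and algorithmic applications. \emph{Theoretical Computer Science} 511, 54--65.

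Blumer, A., A. Ehrenfeucht, D. Haussler and M. Warmuth (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM} 36, 929--965.

Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

Bugni, F. A., I. A. Canay and D. Kim (2026). Permutation tests for compatibility. arXiv:2612.27481.

C\'arcamo, J., A. Cuevas and L.-A. Rodr\'iguez (2020). Directional differentiability for supremum-type functionals: statistical applications. \emph{Bernoulli} 26, 2143--2175.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62, 441--444.

Cox, G. and X. Shi (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. \emph{Review of Economic Studies} 90, 201--228.

Dempster, A. P. (1967). Upper and lower probabilities induced by a multivalued mapping. \emph{Annals of Mathematical Statistics} 38, 325--339.

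Dudley, R. M. (2014). \emph{Uniform Central Limit Theorems}, 2nd ed. Cambridge University Press.

Epstein, L. G., H. Kaido and K. Seo (2016). Robust confidence regions for incomplete models. \emph{Econometrica} 84, 1799--1838.

Fang, Z. and A. Santos (2019). Inference on directionally differentiable functions. \emph{Review of Economic Studies} 86, 377--412.

Fujishige, S. (2005). \emph{Submodular Functions and Optimization}, 2nd ed. Elsevier.

Galichon, A. and M. Henry (2009). A test of non-identifying restrictions and confidence regions for partially identified parameters. \emph{Journal of Econometrics} 152, 186--196. arXiv:2102.04151.

Juditsky, A. and A. Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. \emph{Annals of Statistics} 30, 498--527.

Kaido, H. and Y. Zhang (2019). Robust likelihood ratio tests for incomplete economic models. arXiv:1910.04610.

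Kaido, H. and Y. Zhang (2025). Universal inference for incomplete discrete choice models. arXiv:2501.17973.

Kellerer, H. G. (1984). Duality theorems for marginal problems. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 67, 399--432.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

Li, L. and M. Henry (2026). Finite-sample inference in partially identified and incomplete models. arXiv:2204.00473, version of November 2026.

Linton, O., K. Song and Y.-J. Whang (2010). An improved bootstrap test of stochastic dominance. \emph{Journal of Econometrics} 154, 186--202.

Loh, I. (2026). Inference under partial identification with minimax test statistics. arXiv:2401.13057, version of November 2026.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

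\endgroup
\end{document}
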